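# Dynamic thresholds are nearly optimal for a buffer shared by many critically loaded servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ multi-class servers that keep their waiting tasks in one finite buffer. Each server has load exactly one, the class data are common, and the variances may differ by bounded factors. The criterion is the long-run average of holding and rejection costs. The associated $N$-dimensional Brownian control problem has a value of order $N$. For all but finitely many normalized buffer sizes, we determine this value up to $O((\log N)^\varepsilon)$.

Two regimes alternate as the buffer shrinks. In one, the servers decouple up to an exponentially small error. In the other, the value has an explicit logarithmic correction, which the dynamic threshold rule of Choudhury and Hahne attains.

For the critically loaded Markovian shared-memory switch, with the buffer tending to infinity before $N$, we obtain the first two terms of the optimal loss rate. Dynamic thresholds achieve both terms without push-out. No coordinate-convex policy does.

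## 1 Introduction

We consider admission and scheduling for $N$ servers with separate arrival streams and a common buffer. A decision maker pays for holding tasks and for rejecting them. The case $N=1$ was solved in heavy traffic, for discounted cost, by Shifrin [1], following Atar and Shifrin [2]. There the workload solves the free boundary problem of Harrison and Taksar [3], and the queuelength moves along edges of a simplex, so at most two classes are stored at a time.

The application behind [1] is competition for storage in a cloud. When many servers use the same storage, the workload has $N$ dimensions and the free boundary is no longer a point. Singular control problems of this kind are usually treated numerically [4].

With one class, the model is the classical shared-memory switch. Kamoun and Kleinrock [5] and Foschini and Gopinath [6] studied its coordinate-convex policies, which have product-form stationary laws. Cidon, Georgiadis, Guérin and Khamisy [7] allowed stored tasks to be pushed out. They identified the optimal policy for two queues and for $N$ identical queues, and left the general case open. A widely used heuristic is the *dynamic threshold* (DT) rule [8], which admits a task if its queue is shorter than a multiple of the free space. To our knowledge, neither the expansion below nor the near-optimality of this rule was known.

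We work at exactly critical load, with common class data, comparable variances and long-run average cost. Charging a price per slot splits the Brownian problem into $N$ Harrison–Taksar problems and gives a lower bound. The accuracy of this bound is decided by the geometry found in [1].

* If the mean queuelength lies inside an *edge* of the simplex, changing the stored mix absorbs the workload fluctuations. The bound is then exponentially accurate.
* For whole intervals of buffer sizes, the mean queuelength is instead pinned at a *vertex*. The value then exceeds the bound by $\kappa\log N+O((\log N)^\varepsilon)$, with $\kappa$ explicit. The DT rule, with multipliers proportional to the standard deviations, is within $O((\log N)^\varepsilon)$ of optimal.

For several classes these are results about the Brownian problem. For the Markovian switch we transfer them to the queue itself. If queue $i$ has arrival and service rates $\lambda_i$, and the buffer size $\mathsf B$ tends to infinity first, then $\mathsf B$ times the optimal loss rate is
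$$\frac12\Big(\sum_i\sqrt{\lambda_i}\Big)^2+\frac1\pi\Big(\sum_i\lambda_i\Big)\log N+O\big(N(\log N)^\varepsilon\big).\tag{1}$$
The DT rule achieves (1). Every coordinate-convex policy exceeds the first term by at least a multiple of $N^{4/3}$.

The logarithm has a simple heuristic explanation. Moving all thresholds by $\delta$ for a time $\tau$ changes the stored work by about $N\delta\sqrt\tau$, while the noise to be absorbed is $\sqrt{N\tau}$. So $\delta$ must be of order $N^{-1/2}$ on every time scale between $1/N$ and $1$. Each dyadic scale costs $N\delta^2$, which is of order one.

Pricing a common constraint is the relaxation used by Whittle [9]. For finite weakly coupled decision processes, known bounds on its total error are $O(\sqrt N)$, $O(1)$ or exponentially small, according to the hypotheses [10, 11]. Those results concern budgets on actions and do not cover our state constraint.

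Our use of heat kernels as test functions comes from work on rank-based diffusions by Dembo and Tsai [12] and Tang and Tsai [13]. The additional ingredients are a periodic kernel that takes the buffer constraint into account exactly, and an induction on scales in the spirit of free boundary regularity theory.

*Notation.* We write $A[s,t]=A(t)-A(s)$ and $x_+=\max(x,0)$, and use osc for the oscillation of a path on an interval. The standard normal distribution function is $\Phi$, and $\phi_\tau$ is the centered normal density with variance $\tau$. Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend neither on $N$ nor on the control, unless stated otherwise.

Section 2 defines the model, and Section 3 introduces the price and the two regimes. Section 4 gives the policy and the theorems. Sections 5 and 6 prove the lower and upper bounds at a vertex. Section 7 treats the switch, and Section 8 concludes.

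## 2 Queueing and diffusion models

There are $I$ classes. A task of class $k$ occupies one slot and has mean work $\theta_k=1/\mu_k$, holding cost $h_k\ge0$ and rejection cost $r_k>0$. The pairs $(\theta_k,h_k)$ are distinct.

Each server has its own arrivals and load one. At diffusion scale the net work brought to server $i$ is $\sigma_iW_i$, where the $W_i$ are independent standard Brownian motions. We fix $K\ge1$ and $b>0$ and assume
$$K^{-1}\le\sigma_i\le K,\qquad \Sigma_1=\sum_i\sigma_i,\qquad \Sigma_2=\sum_i\sigma_i^2,\qquad B=b\Sigma_1,$$
where $B$ is the buffer size. As in [1], put
$$\bar h(w)=\min\Big\{h\cdot q:\ q\in\mathbb R_+^I,\ \sum_kq_k\le B,\ \theta\cdot q=w\Big\},\qquad \bar r=\min_kr_k\mu_k .$$
The workload reduction of [1, 2], applied to each server, leads to the following problem. We take it as the definition of the diffusion model. The workload of server $i$ is $\sigma_iX_i$.

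**Definition 1 (Admissible control).** An admissible control is a filtered probability space with a standard Brownian motion $(W_i)_{i\le N}$ and adapted RCLL processes $X_i,Y_i,Z_i$. The idleness $Y_i$ and the rejections $Z_i$ are nondecreasing, and
$$dX_i=dW_i+dY_i-dZ_i,\qquad X_i\ge0,\qquad \sum_i\sigma_iX_i\le B\max_k\theta_k .$$
The cost and the value are
$$J=\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\int_0^T\bar h\Big(\sum_i\sigma_iX_i\Big)dt+\bar r\sum_i\sigma_iZ_i[0,T]\Big],\qquad V=\inf J .$$

A control is *stationary* if it is defined for all $t\in\mathbb R$, and $(X_i)$ is jointly stationary with the increments of $(W_i,Y_i,Z_i)$.

**Lemma 1.** *The infimum may be restricted to stationary controls.*

*Proof.* This is the usual averaging argument. Shift a control of finite cost by an independent time, uniform on $[0,T]$, and let $T\to\infty$. The states are bounded. On bounded intervals the expected masses of $dZ_i$, and hence of $dY_i$, remain bounded. The laws of $(X_i,W_i,dY_i,dZ_i)_i$ are therefore tight, with the $L^1_{\rm loc}$ topology for states, the locally uniform topology for Brownian increments and the vague topology for measures.

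Any limit is stationary. It satisfies the state equation in the sense of distributions and the constraints almost everywhere, so its RCLL version satisfies both everywhere. Future Brownian increments remain independent of the past. By Fatou's lemma the cost does not increase. ∎

Simultaneous jumps of $Y_i$ and $Z_i$ can be cancelled, so we exclude them. In $\int\varphi(X_i)dZ_i$ and $\int\varphi(X_i)dY_i$, a jump contributes the integral of $\varphi$ over the interval that $X_i$ jumps across. With this convention Itô's formula has its usual continuous form.

## 3 The Harrison–Taksar problem with a price for space

Suppose a slot costs $p\ge0$ per unit time. The cheapest way to hold a unit of work then costs
$$c(p)=\min_k(h_k+p)\mu_k .$$
A reflected Brownian motion (RBM) on $[0,a]$ has average cost $c(p)a/2+\bar r/(2a)$, whose minimum over $a$ is $\sqrt{\bar rc(p)}$. Define
$$v=\max_{p\ge0}\big\{\sqrt{\bar rc(p)}-pb\big\}.$$
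The objective is strictly concave. From now on $p$ is its maximizer, $c=c(p)>0$, and $a=\sqrt{\bar r/c}$.

Let $\theta^-\le\theta^+$ be the extreme values of $\theta_k$ among the classes attaining $c(p)$. If $p=0$, set $\theta^-=0$ instead. The first-order condition for $p$ is
$$b\theta^-\le a/2\le b\theta^+ .\tag{2}$$

**Definition 2.** The *edge regime* holds if both inequalities in (2) are strict. The *vertex regime* holds if $p>0$ and a single class $k$ attains $c(p)$. In that case $a/2=b\theta_k$.

Since $c(\cdot)$ has finitely many kinks, all but finitely many $b$ belong to one of the two regimes. As $b$ decreases, the minimizing classes appear in the order of accumulation of [1].

*Numerical example.* Take $\bar r=1$, $(h_1,\mu_1)=(1,2)$ and $(h_2,\mu_2)=(3,1)$.

| Range of $b$ | Regime | Stored classes |
|---|---|---|
| $b>1/\sqrt2$ | edge | 1, with spare room |
| $1/2<b<1/\sqrt2$ | vertex | 1 |
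| $1/4<b<1/2$ | edge | 1 and 2 |
| $b<1/4$ | vertex | 2 |

Let $D(w)=\bar h(w)-cw+pB$. This is the minimum, over the vectors $q$ defining $\bar h(w)$, of
$$p\Big(B-\sum_kq_k\Big)+\sum_k(h_k+p-c\theta_k)q_k .$$
Thus $D\ge0$, and $D$ vanishes exactly on $[B\theta^-,B\theta^+]$. Moreover $D/B$ is a fixed piecewise linear function of $w/B$, so $D(w)$ is comparable to the distance from $w$ to that interval.

The Harrison–Taksar relative value function $f$ satisfies
$$f'(x)=\bar r\big(1-(1-x/a)_+^2\big),\qquad \tfrac12f''(x)+cx=\sqrt{\bar rc}+c(x-a)_+ .$$
For a stationary control of finite cost, Itô's formula gives
$$J-\Sigma_1v=\mathbb ED\Big(\sum_i\sigma_iX_i\Big)+\sum_i\sigma_i\,\mathbb E\Big[c(X_i-a)_++\int_0^1f'(X_i)dY_i+\int_0^1(\bar r-f'(X_i))dZ_i\Big].\tag{3}$$
Every term on the right is nonnegative. In particular, $V\ge\Sigma_1v$.

## 4 A nearly optimal policy

Consider the vertex regime, with minimizing class $k$. Let $\beta\ge1/K$ be arbitrary; it may depend on $N$.

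*Rejection policy.* The state is kept in the region
$$X_i\le\beta\Big(B\theta_k-\sum_j\sigma_jX_j\Big),\qquad i\le N,\tag{4}$$
and $Z_i$ increases only when the $i$-th inequality is an equality. In terms of tasks, queue $i$ is limited to $\beta\sigma_i$ times the free space.

*Service policy.* Only class $k$ is stored, and $Y_i$ increases only when $X_i=0$.

A *DT control* is a stationary control with continuous paths and these properties. We write $J_\beta$ for its cost, computed with the holding cost $h_k\mu_kw\ge\bar h(w)$. Identity (3) holds for $J_\beta$ with $D(w)=p(B-\mu_kw)$. Section 7 shows that DT controls exist. We do not need uniqueness.

**Theorem 1.** *Consider the driftless Brownian problem of Section 2, and let $\varepsilon>0$. There is a constant $C$, depending only on the class data, $b$, $K$ and $\varepsilon$, such that the following hold for $N\ge C$.*

*(i) In the edge regime, $0\le V-\Sigma_1v\le Ce^{-N/C}$.*

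*(ii) In the vertex regime, put $\kappa=\dfrac{\sqrt{\bar rc}}{\pi}\,\dfrac{\Sigma_2}{\Sigma_1}$. Every DT control satisfies*
$$\kappa\log N-C\log\log N\ \le\ V-\Sigma_1v\ \le\ J_\beta-\Sigma_1v\ \le\ \kappa\log N+C(\log N)^\varepsilon .$$

The second theorem concerns $N$ M/M/1 queues sharing $\mathsf B$ slots. Queue $i$ has length $Q_i$, and its arrival and service rates both equal $\lambda_i$. We assume $\sigma_i=\sqrt{2\lambda_i}\in[1/K,K]$.

Let $\ell^*(\mathsf B)$ be the least long-run loss rate over nonanticipating policies, with push-out allowed. Let $\ell_\beta(\mathsf B)$ be the loss rate of the rule that never pushes out, and admits to queue $i$ exactly when $Q_i<\beta\sigma_i(\mathsf B-\sum_jQ_j)$. A *coordinate-convex* policy admits a task exactly when the resulting state lies in a fixed set of feasible states that is closed under removal of tasks.

**Theorem 2.** *(i) For $N\ge C$ and fixed $\beta\ge1/K$, every limit point of $\mathsf B\ell^*(\mathsf B)$ and of $\mathsf B\ell_\beta(\mathsf B)$, as $\mathsf B\to\infty$, has the form (1).*

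*(ii) For all $N$ and $\mathsf B$, the loss rate $\ell$ of any coordinate-convex policy satisfies*
$$(\mathsf B+N)\,\ell\ \ge\ \frac12\Big(\sum_i\sqrt{\lambda_i}\Big)^2+\frac{N^{4/3}}C .$$

*Proof of Theorem 1(i).* Let $R_i$ be independent stationary RBMs on $[0,a]$ driven by the $W_i$. Divide time into unit blocks, with a uniform random offset. In each block, use $X_i=R_i$ until $\sum_i\sigma_iR_i$ is first outside $(B\theta^-,B\theta^+)$. At that time empty the system, and for the rest of the block reflect each $X_i$ on $[0,b\theta^+]$. This control is admissible.

All terms in (3) vanish while $X_i=R_i$. A block containing a switch contributes at most $CN$ in conditional expectation, including the jump at its end.

By (2), the mean $\Sigma_1a/2$ is at distance at least $N/C$ from both endpoints. On an interval of length $\delta$, the variables $\sup R_i$ and $\inf R_i$ are bounded and have means within $C\sqrt\delta$ of $a/2$. Choose a small constant $\delta$ and apply Hoeffding's inequality to their weighted sums. A switch then has probability at most $Ce^{-N/C}$ per block. ∎

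## 5 The lower bound

Throughout Sections 5 and 6 the vertex regime holds, $N$ is large, and controls are stationary with finite cost.

### 5.1 Rescaling

Put $n=\sqrt N$ and $L=\log N$. Replace $X_i(t)$ by $(n/a)X_i(a^2t/n^2)$, and do the same for $W_i,Y_i,Z_i$. The $W_i$ remain standard, and the level $a$ becomes $n$. Define
$$\omega_i=\frac{n\sigma_i}{\Sigma_1}\asymp\frac1n,\qquad \Omega=\sum_i\omega_i^2=\frac{N\Sigma_2}{\Sigma_1^2}\asymp1,\qquad F=\frac{n^2}2-\sum_i\omega_iX_i .$$
Thus $\sum_i\omega_i=n$ and $X_i\le Cn^3$. Write $W=\sum_i\omega_iW_i$, and similarly $Y$ and $Z$. Then
$$dZ=dY+dW+dF.\tag{5}$$

For a function $\varphi$, let
$$\mathbf X(\varphi)=\mathbb E\sum_i\omega_i\varphi(X_i(0)),\qquad \mathbf Z(\varphi)=\mathbb E\sum_i\omega_i\int_0^1\varphi(X_i)dZ_i,$$
and define $\mathbf Y$ like $\mathbf Z$. For continuous, piecewise $C^1$ functions $\varphi$, stationarity gives
$$\tfrac12\mathbf X(\varphi')+\mathbf Y(\varphi)=\mathbf Z(\varphi).\tag{6}$$
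Identity (3) becomes
$$\mathcal R:=\frac{N(J-\Sigma_1v)}{\Sigma_1\sqrt{\bar rc}}=\mathcal R_0+\mathbf X\big((x-n)_+\big)+\mathbf Y\big(n^2-(n-x)_+^2\big)+\mathbf Z\big((n-x)_+^2\big),\tag{7}$$
where $\mathcal R_0\asymp\mathbb E|F|$. In these units $\kappa\log N$ becomes $\Omega L/\pi$.

Let $\Delta(x)=\min(x-n,n)$. Applying (6) to $\Delta_+^2$ shows that $\mathbf Z(\Delta_+^2)$ is at most the sum of the two middle terms of (7). Hence
$$\mathbf Z(\Delta^2)\le\mathcal R.\tag{8}$$

### 5.2 An identity for the weight above a level

For $z\in[n/2,3n]$, the heat kernel of period $z$ is
$$\vartheta^z_\tau(x)=\sum_{j\in\mathbb Z}\phi_\tau(x+jz)=\frac1z+\frac2z\sum_{j\ge1}e^{-2\pi^2j^2\tau/z^2}\cos\frac{2\pi jx}z .$$
Put $g^z_\tau(x)=\vartheta_\tau^z(0)-\vartheta_\tau^z(x)$. This function is nonnegative, decreasing in $\tau$, and increasing in $\delta=\operatorname{dist}(x,z\mathbb Z)$. The two series give
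$$\phi_\tau(\delta)\le\vartheta_\tau^z(x)\le\phi_\tau(\delta)+\frac1z,\qquad \int_0^\infty g^z_\tau(x)\,d\tau=\frac{x(z-x)}z\quad(0\le x\le z),\tag{9}$$
and, for $0\le j\le4$,
$$\Big|\partial_x^j\Big(\vartheta^z_\tau-\frac1z\Big)\Big|\le \frac{Ce^{-\tau/n^2}}{\tau^{(1+j)/2}},\qquad g_\tau^z+\tau|\partial_\tau g_\tau^z|\le \frac{Ce^{-\tau/n^2}}{\sqrt\tau}\min\Big(1,\frac{\delta^2}\tau\Big).\tag{10}$$

Let $f^z_\tau$ be the convolution of $x\mapsto\lfloor x/z\rfloor$ with $\phi_\tau$. For $\eta>0$, and with $\tau=\eta^2+t-s$ inside integrals, define
$$A^{z,\eta}_t=\sum_i\omega_if^z_{\eta^2}(X_i(t)),\qquad G^{z,\eta}_t=-\sum_i\omega_i\int_{-\infty}^tg^z_\tau(X_i(s))\,dW_i(s),$$
$$H_t^{z,\eta}=\frac{F_t}z+\int_{-\infty}^t|\partial_\tau\vartheta_\tau^z(0)|\,(F_t-F_s)\,ds .$$

**Lemma 2.** *For every stationary control,*
$$A_t^{z,\eta}=\frac{n(n-z)}{2z}+G_t^{z,\eta}-H^{z,\eta}_t+\sum_i\omega_i\int_{-\infty}^tg^z_\tau(X_i)\,d(Z_i-Y_i).\tag{11}$$

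*Proof.* The function $\Theta_\tau(x)=f_\tau^z(x)-x/z+1/2$ solves the heat equation, has derivative $\vartheta^z_\tau-1/z$, and tends to zero uniformly as $\tau\to\infty$. Itô's formula for $s\mapsto\sum_i\omega_i\Theta_{\eta^2+t-s}(X_i(s))$ gives
$$A^{z,\eta}_t-\frac{n(n-z)}{2z}+\frac{F_t}z=-\int_{-\infty}^t\Big(\vartheta_\tau^z(0)-\frac1z\Big)dF_s-\sum_i\omega_i\int_{-\infty}^tg^z_\tau(X_i)\,dX_i .$$
Integrate the first integral by parts. ∎

By (9) and (10), for $\eta\ge1$ the integral $G_t^{n,\eta}$ has quadratic variation at most $\Omega L/(2\pi)+C$. Therefore
$$\mathbb E(G_t^{n,\eta})^2\le\frac{\Omega L}{2\pi}+C,\qquad \|G_t^{n,\eta}\|_q\le C_q\sqrt L .\tag{12}$$

### 5.3 Decomposition of the excess cost

Take $\eta=L^4$ and $T=\eta^4$, and set
$$\bar G=\frac1T\int_0^TG_t^{n,\eta}dt,\qquad \Gamma=\bar G\,1_{\{|\bar G|\le L\}},\qquad \mathcal D=\frac1T\,\mathbb E\sum_i\omega_i\int_0^T\big(\Delta(X_i)-2\Gamma\big)^2dZ_i .$$

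**Proposition 1.** *If $\mathcal R\le L^2$, then $\mathbf Z(\Delta^2)=\Omega L/\pi+\mathcal D+O(\log L)$.*

Since $\mathcal D\ge0$, this proposition, Lemma 1 and (8) give the lower bound in Theorem 1(ii).

*Proof.* Write $O_1(u)$ for a random variable whose $L^1$ norm is at most $Cu$.

*Step 1. Bounds in the mean.* By (7) and (8),
$$\mathbb E|F|+\mathbf X((x-n)_+)+\mathbf Z(\Delta^2)+n\,\mathbf Y(x\wedge n)\le CL^2.\tag{13}$$
Apply (6) to $\varphi=n+\Delta$. This gives $n\mathbf Z(1)=n/2+O(L^2/n)+O(L\mathbf Z(1)^{1/2})$, so $\mathbf Z(1)=1/2+O(L/n)$. Applying (6) to the primitive of a function $\varphi\ge0$ then gives
$$\mathbf X(\varphi)\le2\int_0^\infty\varphi .\tag{14}$$

*Step 2. The rejection rate.* We claim that
$$Z[0,T]/T=\tfrac12+O_1(L^{-3}).\tag{15}$$
As in Lemma 2,
$$\sum_i\omega_i\vartheta^{2n}_{\eta^2}(X_i(t))=\frac12+\sum_i\omega_i\int_{-\infty}^t\partial_x\vartheta_\tau^{2n}(X_i)\,dX_i .$$
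The martingale part is $O_1(1/\eta)$ by (10). The integrand vanishes on $n\mathbb Z$, so its modulus is at most $C\tau^{-3/2}\min(|\Delta(x)|,x\wedge n)$. By (13) the other parts are $O_1(L/\eta)$. Hence
$$\sum_i\omega_i\phi_{\eta^2}(X_i(t))\le\tfrac12+O_1(L/\eta).$$

Apply Itô's formula on $[0,T]$ to $\int_x^\infty2\Phi(-y/\eta)dy$, whose second derivative is $2\phi_{\eta^2}$. Bounding the endpoint terms by (14), we get
$$\sum_i\omega_i\int_0^T2\Phi(-X_i/\eta)\,d(Y_i-Z_i)\le\frac T2+O_1\big(TL/\eta+\eta^2+\sqrt T\big).$$
We have $1-2\Phi(-x/\eta)\le x\wedge n$ and $\Phi(-x/\eta)\le4\Delta^2/n^2+1/n$. So the left side is $Y[0,T]+O_1(TL^2/n)$.

By (5), $Z[0,T]=Y[0,T]+O_1(\sqrt T+L^2)$. This bounds the positive part of $Z[0,T]/T-1/2$. Its mean is $O(L/n)$, and (15) follows.

*Step 3. The mean rejection level.* We claim that
$$\frac1T\sum_i\omega_i\int_0^T\Delta(X_i)\,dZ_i=\bar G+O_1(L^{-2}).\tag{16}$$
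By (10), $g^n_\tau\le C\tau^{-3/2}\min(\Delta^2,n(x\wedge n))$. Thus (11) and (13) give $A_t^{n,\eta}=G_t^{n,\eta}+O_1(L^2/\eta)$. Let
$$\chi(x)=\big[\Phi((x-n)/\eta)-\Phi(-x/\eta)\big]1_{\{x\le n+\eta\}} .$$
On $\mathbb R_+$ we have $|f^n_{\eta^2}-\chi|\le C(x-n)_+/\eta+n^{-2}$. Hence
$$\sum_i\omega_i\chi(X_i(t))=G_t^{n,\eta}+O_1(L^2/\eta).$$

Choose $\psi$ with $\psi''=2\chi$ and $\psi'(0)=0$. By symmetry $\psi'(n)=0$, and
$$|\psi'|\le C(x\wedge\eta),\qquad |\psi'-\Delta|\le C\Delta^2/\eta+n^{-2}.$$
The second bound follows from Taylor's formula when $|\Delta|\le\eta$, and from the first bound otherwise.

The function $\psi$ differs from its tangent at $n/2$ by at most
$$C\eta^2\big(e^{-x/\eta}+e^{-|x-n|/\eta}\big)+C\eta(x-n)_+ .$$
In $\sum_i\omega_i\psi(X_i)$, the tangent contributes a constant plus $O(\eta|F|)$. So by (13) and (14) this sum changes by $O_1(\eta^3)$ over $[0,T]$.

In Itô's formula for the sum, the martingale is $O_1(\eta\sqrt T)$ and the idleness term is $O_1(TL^2/n)$. Replacing $\psi'$ by $\Delta$ in the rejection term costs $O_1(TL^2/\eta)$. Dividing by $T$ proves (16).

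*Step 4. The variance.* By (12), $\mathbb E\bar G^2\le\Omega L/(2\pi)+C$ and $\mathbb E\bar G^4\le CL^2$.

At time $-u\in[-n^2,0]$, the integrand of $\bar G$ against $dW_i$ is $-\omega_i(\bar\vartheta_u(0)-\bar\vartheta_u(X_i))$, where $\bar\vartheta_u=T^{-1}\int_0^T\vartheta^n_{\eta^2+u+t}\,dt$. By (9),
$$(2\pi(u+2T))^{-1/2}\le\bar\vartheta_u(0)\le Cu^{-1/2}.$$
Also $\mathbf X(\bar\vartheta_u)\le C$, by (14) on $[0,2n]$ and (13) beyond. Since $\omega_i\le C/n$,
$$\mathbb E\bar G^2\ge\int_0^{n^2}\Big(\frac{\Omega}{2\pi(u+2T)}-\frac C{n\sqrt u}\Big)du\ge\frac{\Omega L}{2\pi}-C\log L .$$
The fourth moment bound gives $\mathbb E\Gamma^2=\mathbb E\bar G^2+O(1)$.

Finally, expand the square in $\mathcal D$ and use (15), (16) and $|\Gamma|\le L$:
$$\mathcal D=\mathbf Z(\Delta^2)-4\mathbb E\Gamma^2+2\mathbb E\Gamma^2+O(1/L).\qquad∎$$

## 6 Concentration of the rejection level

Fix a DT control and let $M=\max_iX_i$. After rescaling, (4) reads $M\le\beta'nF$, with $\beta'=\beta\Sigma_1/N\ge K^{-2}$. We call a time of equality a *contact*. Rejections occur only at contacts, and only from queues at level $M$.

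At a contact, $n^2/2\le M(n+K^2/n)$, so $M\ge n/3$. The idleness term in (11) vanishes because $g_\tau^z(0)=0$.

An event holds *with high probability* (whp) if its complement has probability $O(n^{-q})$ for every $q$. We write $\xi\prec\Lambda$ if $\|\xi_+\|_q\le C_{q,\delta}L^\delta\Lambda$ for all $q\ge1$ and $\delta>0$. This implies $\xi\le n^\delta\Lambda$ whp. Summing high moments gives two further facts.

* The relation survives a maximum over $L^C$ variables that satisfy it uniformly.
* If $\xi_j\prec\Lambda$ uniformly in $j\in\mathbb Z^2$, then $\sup_j\xi_j/(1+|j|)^\varepsilon\prec\Lambda$.

All variables estimated below have moments polynomial in $n$. For $Y$ and $Z$ this follows from Lemma 3(b) with $y=n/3$ and from (5). We may therefore discard the complement of a whp event when proving $\prec$.

Put $G=G_0^{n,1}$. Our aim is the following.

**Proposition 2.** *Whp $M\le2n$ on $[-1,0]$. Moreover,*
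$$\sup_{[-1,0]}F+Z[-1,0]+\int_{-1}^0(M-n-2G)^2dZ\prec1 .$$

### 6.1 Preliminary estimates

**Lemma 3.** *Let $R$ be an RBM on $[0,y]$ driven by $W_i$ on a time interval, with lower regulator $Y^R$.*

*(a) If $y=\infty$ and $R$ starts at $X_i$, then $X_i\le R$ and $dY_i\ge dY^R$. In particular, $X_i$ rises by at most $\operatorname{osc}W_i$.*

*(b) If $R$ starts at or below $X_i$, and $Z_i$ increases only when $X_i\ge y$, then $R\le X_i$ and $dY_i\le dY^R$.*

*Proof.* The difference $X_i-R$ is continuous and of bounded variation. While the asserted order fails, the regulators can only reduce the discrepancy. So the order never fails. The measure $d(X_i-R)$ vanishes on $\{X_i=R\}$. Restricting it to $\{X_i=R=0\}$ gives the inequalities between regulators. ∎

**Lemma 4.** *There is a constant $c_1>0$ such that:*

*(a) $c_1u-Y[s,s+u]\prec\sqrt u$, uniformly in $s$ and $0<u\le n^8$;*

*(b) $\sup_{[-1,0]}\sum_i\omega_i\Phi(-X_i)\prec1$;*

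*(c) whp $M\le Ln$ on $[-1,0]$;*

*(d) if $\Lambda\in\{2,L\}$ and whp $M\le\Lambda n$ on $[-1,0]$, then $\sup_{[-1,0]}F\prec\Lambda$.*

*Proof.* (a) Let $u\le n^2$, and start the processes of Lemma 3(a) at time $s-n^2$. They are conditionally independent. Since $F\ge0$, those starting in $[0,n]$ have total weight at least $n/2$. Each of these has a mean regulator increment of at least $u/(Cn)$ on $[s,s+u]$.

Every increment is at most $\operatorname{osc}W_i$. The Marcinkiewicz–Zygmund inequality therefore gives $2c_1u-Y[s,s+u]\prec\sqrt u$. For larger $u$, split the interval into pieces of length between $n^2/2$ and $n^2$. Whp each piece carries at least $c_1$ times its length.

(b) The independent stationary RBMs $R_i$ on $[0,n/3]$ lie below the $X_i$ after any visit to zero, hence always. The variables $\sup_{[-1,0]}\Phi(-R_i)$ are independent, lie in $[0,1]$ and have means at most $C/n$. Their sum has $L^q$ norm at most $C_qn$.

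(c) Suppose $M>3n$ throughout $[-C_1n^2-1,-1]$. Then the $X_i$ dominate independent RBMs on $[0,3n]$ started from zero. For a suitable constant $C_1$, each of these has final mean at least $n$. Whp their weighted sum exceeds $n^2/2$, contradicting $F\ge0$. So whp $M\le3n$ at some time in the interval. Whp it then rises by less than $Ln/2$ before time $0$, by Lemma 3(a).

(d) Between contacts $dF=-dY-dW$, and always $0\le F\le n^2/2$. By (a), whp there is a contact in $[-n^3,-1]$. Let $s$ be the last contact up to $t\in[-1,0]$. By stationarity whp $M_s\le\Lambda n$, and then
$$F_t\le K^2\Lambda-Y[s,t]-W[s,t]\le K^2\Lambda+\xi(1+|s|)^{3/4}-c_1|s|,$$
with $1\le\xi\prec1$. The right side is at most $K^2\Lambda+C\xi^4$. ∎

**Lemma 5.** *Uniformly in $t\in\mathbb R$, $z\in[n/2,3n]$ and $\eta\in[1/L,L^4]$,*
$$\sup_{s\in[t-1,t]}|G_s^{z,\eta}-G|\prec\log(2+|t|+|z-n|).$$

*Proof.* We change one parameter at a time and use the Burkholder–Davis–Gundy inequality.

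Scaling gives $z\partial_zg=-g-x\partial_xg-2\tau\partial_\tau g$. So (10) implies
$$|g^z_\tau(x)-g_\tau^n(x)|\le C\min\big(\tau^{-1/2},(1+x/n)|z-n|/\tau\big).$$
Lemma 4(c) gives $\|M_s\|_q\le C_qLn$. Hence the quadratic variation of $G_0^{z,1}-G$ has $L^q$ norm at most $C_q\log(2+L|z-n|)$.

Next, $|g^z_{\tau+u}-g^z_\tau|\le C\min(\tau^{-1/2},u\tau^{-3/2})$. Changing $\eta$ therefore produces quadratic variation at most $C\log L$. Changing time by $u$ produces at most $C\log(1+u/\eta^2)$. Kolmogorov's criterion now gives a continuous version in time, and controls its oscillation on intervals of length $\eta^2\wedge1$. A unit interval is covered by $\lceil L^2\rceil$ of these. ∎

Fix $\varepsilon\in(0,1/200]$ and put $l=\lfloor n+2G\rfloor$.

**Lemma 6.** *Assume the hypothesis of Lemma 4(d). There is a random variable $\zeta$ with $1\le\zeta\prec\Lambda L^\varepsilon$ such that, with $\zeta_t=\zeta(1+|t|)^\varepsilon$, the following hold for $-n^7\le s\le t\le0$ and all integers $z\in[n/2,3n]$:*
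$$|G_t^{z,1}-G|\le\zeta_t(1+|z-l|)^\varepsilon,\qquad -H_t^{z,1}\le\zeta_t,\qquad \sum_i\omega_i\Phi(-X_i(t))\le\zeta_t,\tag{17}$$
$$M_t\ge l-\zeta_t,\tag{18}$$
$$c_1(t-s)-\zeta_s(1+\sqrt{t-s})\le Z[s,t]\le\big(\tfrac12+n^{-9/10}\big)(t-s)+\zeta_s(1+\sqrt{t-s}).\tag{19}$$

*Proof.* The bounds (17) follow from Lemmas 4 and 5, from (12), and from the inequality $-H_t^{z,1}\le C\int_0^\infty(1+u)^{-3/2}F_{t-u}\,du$.

For (18), stationarity and Lemma 5 allow us to take $t\in[-1,0]$. Let $\eta=1/L$. Consider the last contact in $[t-u,t]$, if there is one, and use $F_{t-u}\ge M_{t-u}/(\beta'n)$. In either case,
$$F_t-F_{t-u}\le\operatorname{osc}W+K^2n^{-1}\max_i\operatorname{osc}W_i ,$$
with oscillations over $[t-u,t]$. For $u\le1$, the supremum over $t$ of the right side is $\prec(\eta^2+u)^{1/2}$. For $u>1$ we use $F_t-F_{t-u}\le F_t$. By (10), $\sup_{t,z}H_t^{z,\eta}\prec\Lambda$.

Suppose $M_t<l$, and let $z$ be the least integer that is at least $\max(M_t+1,n/2)$. Whp $z\le3n$. Then $A_t^{z,\eta}\le Cne^{-L^2/2}\le1$. In (11) the rejection term is nonnegative, and $n(n-z)/(2z)\ge(n-z)/2$. So $y=n+2G-z$ satisfies
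$$y\le2+2H_t^{z,\eta}+2|G_t^{z,\eta}-G|\le\xi\big(\Lambda+(1+|y|+2|G|)^\varepsilon\big),$$
where $\xi\prec1$ does not depend on $t$. Thus $\sup_ty\prec\Lambda L^\varepsilon$. In particular, whp $z>n/2+1$, which forces $z\le M_t+2$. This proves (18).

By (5) and Lemma 4(d), it suffices to prove (19) for $Y$ and integer endpoints. The lower bound is Lemma 4(a).

For the upper bound, (18) and stationarity show that whp $M\ge y_0:=n-n^{1/20}$ on $[-3n^7,0]$. The independent stationary RBMs on $[0,y_0]$ whp all visit zero during $[-3n^7,-2n^7]$. Afterwards Lemma 3(b) applies. Their weighted regulators have mean rate $n/(2y_0)\le1/2+n^{-9/10}$. Their fluctuation over a time $u$ is $\prec\sqrt u$, as in Lemma 4(a). ∎

### 6.2 Induction on scales

Estimate (18) bounds $M$ from below. The upper bound comes from a contraction. If rejections take place in $[l,l+d]$, then (11) shows that few queues are much above $l+d/2$. The policy rejects from the top, so it quickly brings these few queues down.

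Define
$$\nu_t(z)=\sum_i\omega_i1_{\{X_i(t)>z\}},\qquad \rho_t(z)=\Big(1+\sum_i\omega_i(X_i(t)-z)_+^3\Big)^{1/3}.$$
Itô's formula, concavity of the cube root and Hölder's inequality give
$$d\rho\le\frac{\nu^{2/3}}\rho\,dt-\frac{(M-z)_+^2}{\rho^2}\,dZ+d\mathcal N^z.\tag{20}$$
The martingale $\mathcal N^z$ has quadratic variation rate $\rho^{-4}\sum_i\omega_i^2(X_i-z)_+^4\le Cn^{-2/3}$.

We work on the whp event where all of the following hold:

* $|\mathcal N^z[s,t]|\le1+\sqrt{t-s}$ for all $s,t,z$ as in Lemma 6;
* $|l-n|\le n^{1/10}$ and $\zeta\le n^{1/100}$;
* for $t\in[-n^7/2,0]$, times before $-n^7$ contribute at most $1$ to the rejection term of (11).

The last property follows from the exponential factor in (10) and Markov's inequality. The rest of the induction is deterministic.

**Lemma 7.** *There is a constant $C_0$ such that, for every scale $d=2n(2/3)^j\ge C_0\zeta^{20}$ with $j\ge0$, and every $t\in[-d^6,0]$,*
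$$\rho_t(l+d)\le d,\qquad \int_{t-1}^t(M-l-d)_+^2\,dZ\le d.\tag{21}$$

*Proof.* Assume (21) at all larger scales. Let $z=\min(l+\lceil0.9d\rceil,2l)$ and $m=d^{1/5}$. At the first scale $z=2l$, and in that case no induction hypothesis will be used.

*Step 1. We show that $\nu_t(z)\le m$ on $[-2d^6,0]$.* On $\mathbb R_+$ we have $f_1^z(x)\ge\frac121_{\{x>z\}}-2\Phi(-x)$. With $\tau=1+t-s$, (11) and (17) give
$$\tfrac12\nu_t(z)\le\frac{n(n-z)}{2z}+G+\int_{-n^7}^tg_\tau^z(l)\,dZ_s+\mathcal E_t+C\zeta d^{1/10},\tag{22}$$
where $\mathcal E_t=\int_{-n^7}^t\big(g_\tau^z(M_s)-g_\tau^z(l)\big)_+dZ_s$.

The kernel $g_\tau^z(l)$ decreases in $\tau$, and $\operatorname{dist}(l,z\mathbb Z)=z-l\le d$. Integrating by parts and using (9), (10) and (19), we get
$$\int_{-n^7}^tg^z_\tau(l)\,dZ_s\le\big(\tfrac12+n^{-9/10}\big)\frac{l(z-l)}z+C\zeta d^{1/10}.$$
Now $G\le(l-n+1)/2$, and the main terms cancel:
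$$\frac{n(n-z)}{2z}+\frac{l-n}2+\frac{l(z-l)}{2z}=\frac{(l-n)(2z-l-n)}{2z}\le1+Cn^{-9/10}d .$$
Since $d\le2n$, (22) reduces to $\nu_t(z)\le C\zeta d^{1/10}+2\mathcal E_t$.

If $z=2l$, then $l$ maximizes $g^z_\tau$ and $\mathcal E_t=0$. Otherwise $d'=3d/2$ is an earlier scale. Times with $M_s\in[l,2z-l]$ contribute nothing to $\mathcal E_t$. The other times fall into four cases.

**(I)** $s\ge-d'^6$ and $M_s<l$. By (10) and (18), the integrand is at most $C\zeta_s/\tau$. By (19), the contribution is at most $C\zeta^2d^{12\varepsilon}\log d\le C\zeta^2d^{1/10}$.

**(II)** $s\ge-d'^6$ and $M_s>2z-l$. Here $M_s-l\ge1.8d$, so $M_s-l-d'\ge\max(0.3d,(M_s-z)/3)$. The integrand is at most $\vartheta_\tau^z(l)\le C/d$. It is also at most $C\tau^{-3/2}(M_s-z)^2$. It is therefore bounded by
$$C(d^2+\tau)^{-3/2}(M_s-l-d')^2 .$$
By (21) at scale $d'$, the contribution is at most $C$.

**(III)** $-d''^6\le s\le-(2d''/3)^6$ for a scale $d''>d'$. On this interval $\tau\ge|s|/2$. By (18), (19) and (21) at scale $d''$, the integral of $(M-z)^2dZ$ over the interval is at most $Cd''^8$. By (10), the contribution is at most $C/d''$. The sum over scales is bounded.

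**(IV)** $s<-(2n)^6$. The exponential factor in (10) makes the contribution at most $1$.

Thus $\nu_t(z)\le C\zeta^2d^{1/10}\le m$, provided $C_0$ is large.

*Step 2. We deduce (21).* At time $-2d^6$ we have $\rho(z)\le d^4$. Indeed, if $z=2l$ then $d\ge n/2$, and $\rho\le Cn^{8/3}$ always. Otherwise Minkowski's inequality gives $\rho(z)\le\rho(l+d')+d'm^{1/3}$.

On $[-2d^6,0]$ we have $\zeta_s\le m$ and $\rho^3-1\le m(M-z)_+^3$. So whenever $\rho\ge\rho_*:=2+4m^{4/3}/c_1$,
$$\frac{(M-z)_+^2}{\rho^2}\ge\tfrac12m^{-2/3},\qquad \frac{\nu^{2/3}}\rho\le\frac{c_1}4m^{-2/3}.$$
By (19) and (20), over an interval of length $u$ on which $\rho\ge\rho_*$, the increment of $\rho$ is at most
$$-\frac{c_1}4m^{-2/3}u+2m^{1/3}(1+\sqrt u)\le-\frac{c_1}8m^{-2/3}u+Cm^{4/3}.$$
Hence $\rho\le\rho_*$ at some time before $-d^6-1$, and $\rho\le Cm^{4/3}$ from then on.

Integrating (20) over $[t-1,t]$ now gives $\int_{t-1}^t(M-z)_+^2dZ\le Cm^4=Cd^{4/5}$. Since $z\le l+d$, both parts of (21) follow. ∎

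*Proof of Proposition 2.* Let $d\le2C_0\zeta^{20}$ be the last scale in Lemma 7. First take $\Lambda=L$, as Lemma 4(c) permits. The first part of (21) gives, whp,
$$M\le l+d+Cn^{1/3}d\le2n\quad\text{on }[-1,0].$$

We may therefore repeat the argument with $\Lambda=2$. Then $\sup_{[-1,0]}F\prec1$ and $\zeta\prec L^\varepsilon$. By (18), (19) and (21), whp $Z[-1,0]\le C\zeta$ and $\int_{-1}^0(M-l)^2dZ\le C\zeta^{41}$. Since $\varepsilon$ is arbitrary, the proposition follows. ∎

*Proof of the upper bound in Theorem 1(ii).* Idleness occurs only at zero, so (6) and (7) give $\mathcal R=\mathcal R_0+\mathbf Z((x-n)^2)$. By Proposition 2 and (12),
$$\mathcal R_0\le CL^\varepsilon,\qquad \mathbf Z((x-n)^2)=\mathbf Z(\Delta^2)+O(1),\qquad \mathcal R\le L^2 .$$
Proposition 1 therefore applies, and it remains to bound $\mathcal D$.

For $1\le j\le\lceil T\rceil$, Lemma 5 gives $|G_j^{n,1}-\bar G|\prec1$. Also $|\bar G-\Gamma|\le\bar G^2/L\prec1$. Applying Proposition 2 on each interval $[j-1,j]$ yields $\mathcal D\le CL^\varepsilon$. Hence $\mathcal R\le\Omega L/\pi+CL^\varepsilon$. ∎

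## 7 The shared-memory switch

We return to the scaling of Section 2. Take $I=1$, $h_1=0$ and $\mu_1=r_1=b=1$. This is a vertex regime, with $v=1/4$ and $\kappa=\Sigma_2/(2\pi\Sigma_1)$. By Theorem 1, $\Sigma_1J_\beta$ has the form (1) for every DT control, and $\Sigma_1V$ satisfies the corresponding lower bound.

*Proof of Theorem 2(i), and existence of DT controls.* Fix $N$ and $\beta$. Constants in this proof may depend on both.

Put $m=\mathsf B/\Sigma_1$ and $X_i(t)=Q_i(m^2t)/(m\sigma_i)$. Scale in the same way the difference $W_i$ between arrivals and potential services, the unused services $Y_i$, and the losses $Z_i$. The state equation of Definition 1 holds, and the scaled cost is $m$ times the loss rate.

The vector $(W_i)$ has increments independent of the past and converges to a standard Brownian motion. The compactness argument of Lemma 1 therefore gives $\liminf\mathsf B\ell^*(\mathsf B)\ge\Sigma_1V$.

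Now take the stationary DT chain, and let $O_i=X_i-\beta(\Sigma_1-\sum_j\sigma_jX_j)$. An arrival at queue $i$ is rejected exactly when $O_i\ge0$. For a time interval, put $w=\max_j\operatorname{osc}W_j+1/m$. Every $X_j$, and hence every $O_i$, rises by at most $Cw$ on that interval.

While $O_i>0$, queue $i$ is nonempty and admits nothing. Such a period ends within $\mathsf B$ services. On a compact time interval, outside an event of probability $O(m^{-q})$ for every $q$, these periods last at most $C/m$, and so $\sup O_i\le m^{-1/3}$ for all $i$. We work outside that event.

At a rejection from queue $i$, we have $X_i\ge\max_jX_j-m^{-1/3}$ and $O_i\ge0$. These imply $X_i\ge c_0$ for a constant $c_0>0$. So $Y_i$ and $Z_i$ cannot both increase on an interval where $w$ is small. On such an interval, $Y_i$ increases by at most $Cw$. Comparing $O_i$ at the first and last rejections shows that $Z_i$ increases by at most $C(w+m^{-1/3})$.

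The processes are thus $C$-tight. Every limit is stationary and satisfies $O_i\le0$ and $\int O_i\,dZ_i=\int X_i\,dY_i=0$. It is therefore a DT control. Brownian scaling gives existence in every vertex regime.

It remains to pass to the limit in the cost. Expanding $X_i^2$ gives
$$2\int_0^1X_i(s-)\,dZ_i\le X_i(0)^2+2\int_0^1X_i(s-)\,dW_i+[W_i]_1 ,$$
and the right side is bounded in $L^2$. Outside the exceptional event, the left side is at least $2c_0Z_i[0,1]$. That event is negligible because $\|Z_i[0,1]\|_2\le Cm$. So $Z_i[0,1]$ is uniformly integrable.

Every limit point of $\mathsf B\ell_\beta(\mathsf B)$ thus equals $\Sigma_1J_\beta$ for some DT control. Since $\ell^*\le\ell_\beta$, part (i) follows. ∎

*Proof of Theorem 2(ii).* By detailed balance, the stationary law is uniform on the admitted set. Let $U_i$ be independent and uniform on $[0,1]$, and put
$$a_i=2(\mathsf B+N)\sigma_i/\Sigma_1,\qquad x_i=(Q_i+U_i)/a_i,\qquad F=\sum_i\sigma_i(1-2x_i)>0 .$$
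Given the other coordinates, $x_i$ is uniform on an interval $[0,u_i]$, and queue $i$ is blocked with probability $1/(a_iu_i)$. Therefore
$$(\mathsf B+N)\ell=\frac{\Sigma_1}4(\Sigma_1+R),\qquad R=\mathbb EF+\sum_i\sigma_i\,\mathbb E\frac{(u_i-1)^2}{u_i}.$$
We must show $R\ge N^{1/3}/C$, and may assume $R\le\Sigma_1/4$.

Let $\varphi=e^{-F/(8R)}$. Integration by parts in each coordinate gives
$$\frac1{4R}\sum_i\sigma_i^2\,\mathbb E[x_i(u_i-x_i)\varphi]=\mathbb E\Big[\Big(\sum_i\sigma_i(1-u_i)-F\Big)\varphi\Big]\le\sum_i\sigma_i\mathbb E(1-u_i)_+\le\sqrt{\Sigma_1R}.$$
We have $\sum_i\sigma_i\mathbb P(u_i<1/2)\le2R\le\Sigma_1/2$ and $\mathbb P(F>8R)\le1/8$. When $u_i\ge1/2$, the product $x_i(u_i-x_i)$ is at least $3/64$ with conditional probability at least $1/2$. Hence
$$\sum_i\sigma_i\,\mathbb P\big(x_i(u_i-x_i)\ge3/64,\ F\le8R\big)\ge\Sigma_1/8 .$$
It follows that $N/(CR)\le\sqrt{\Sigma_1R}$, which is the required bound. ∎

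## 8 Conclusion

For many critically loaded servers, the vertices and edges of the triangular solution in [1] correspond to different costs of sharing. Along an edge, one price decouples the servers almost exactly. At a vertex, the thresholds must move on every time scale, which has an explicit logarithmic cost. A rule that observes only its own queue and the free space pays essentially this cost and no more.

Several questions remain open. The periodic kernel uses zero drift and common class data, so other loads and server-dependent costs are not covered. We have passed to the queueing model only for the Markovian switch, with $\mathsf B\to\infty$ before $N$. We expect that the remainder in Theorem 1(ii) is bounded, but have not proved this.
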